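# Bandwidth versus Load in VM Migration: Tight Rounding Bounds for a Single Hot Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** A migrating virtual machine uses two independent resources: bandwidth along its route and processing capacity at its destination. Either resource alone can be rounded with an additive error of one job, by the theorems of Dinitz, Garg and Goemans and of Lenstra, Shmoys and Tardos. We determine the cost of rounding both together when all jobs start at one server. Let $n$ be the number of jobs and servers. In any directed network, for arbitrary transfer sizes and loads and any $\lambda\ge 3$, a fractional migration can be rounded in polynomial time so that each server gains at most $\lambda$ times the maximum load and each link gains at most $1+O(\exp(-\lambda)\log n)$ times the maximum size. For $\lambda\le\frac12\ln n$ this is optimal up to the hidden constant, even on trees with unit loads. Hence the two classical theorems have no common generalization with constant additive errors. We also show that a constant-factor slack on the servers does not remove the dependence on $n$, whereas a factor $1+\varepsilon$ on the links does.

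## 1 Introduction

An overloaded (*hot*) server is relieved by moving some of its virtual machines (VMs, or jobs) to underloaded (*cold*) servers. A job takes up bandwidth according to its *transfer size* and server capacity according to its *load*. The two numbers need not be related: a large VM may be idle, and a small one may saturate a processor.

Jain, Menache, Naor and Shepherd [7] modeled this as the *constrained migration problem* (CoMP), and identified the interaction of the two kinds of constraints as its central difficulty. For one hot server in a tree, with all transfer sizes equal, they round a fractional migration so that link capacities hold exactly and each cold server is overloaded by at most one job's load. Their proof turns the load constraints into flow constraints, and this step depends on the sizes being equal. Two questions follow.

**Q1. Can both resources be rounded with constant additive error when sizes are arbitrary?** Each can be rounded separately. Dinitz, Garg and Goemans (DGG) [6] make any single-source flow unsplittable while adding at most the largest demand to each link. Lenstra, Shmoys and Tardos [10], and Shmoys and Tardos [13], make any fractional assignment integral while adding at most the largest load to each machine.

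**Q2. If not, which resource should be overprovisioned?** An operator can leave a percentage of spare capacity on the links or on the servers, and would like to know which choice absorbs the rounding error.

To our knowledge, earlier work does not settle these questions. Results on single-source unsplittable flow, from Skutella's cost-preserving rounding [14] to the two-sided logarithmic bounds of Kumar and Swamy [9], charge a job the same amount in every capacity constraint. They therefore cover loads proportional to sizes. Linhares, Olver, Swamy and Zenklusen [11] round several matroid and knapsack constraints together. With one gammoid per size class, their theorem applies to our setting, but it multiplies link traffic by a constant factor.

**The Rounding Model.** All jobs start at one node of an arbitrary directed network, and the load of a job may depend on its destination. Let $s_{\max}$ be the largest size, $\ell_{\max}$ the largest load, and $n$ the number of jobs and servers. A *$(\beta,\lambda)$-rounding* of a fractional migration gives each job one destination and one path. It adds at most $\beta s_{\max}$ to each link and at most $\lambda\ell_{\max}$ to each server.

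**Algorithmic Contributions.** The answer to Q1 is no, and the optimal trade-off is
$$\beta=1+\Theta\big(\exp(-\lambda)\log n\big)\qquad\text{for }3\le\lambda\le\tfrac12\ln n .$$
In particular, for every constant $\beta>1$, the least $\lambda$ that can always be achieved is $\ln\ln n\pm O(1)$.

1) *Upper bound* (Section 3). We attain the trade-off in polynomial time in every directed network. For loads that do not depend on the destination, this extends the single-server result of [7] to arbitrary sizes and networks. The hot server is fully relieved, with violations of $4s_{\max}$ on links and $O(\log\log n)\,\ell_{\max}$ on cold servers.

2) *Lower bound* (Section 4). The trade-off cannot be improved, even on trees with unit loads. As a consequence, the DGG theorem fails for two-dimensional demands, whatever constant additive error is allowed.

3) *Multiplicative slack* (Section 5). The answer to Q2 is the links. For constant $\beta>1$, the optimal multiplicative error on servers is $\Theta(\log\log n/\log\log\log n)$. If traffic may instead grow by a factor $1+\varepsilon$, then additive errors of $O(s_{\max}/\varepsilon)$ and $9\ell_{\max}$ suffice.

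Our lower bounds are integrality gaps. They leave open whether an algorithm that is promised a feasible *integral* migration can achieve constant additive errors. We do not address the objective in [7] of maximizing the number of relieved servers.

**Techniques.** Large jobs are rounded by one application of DGG, after each server is replaced by a path that sorts its jobs by load per unit of size. This adapts the sorted buckets of [7, 13]. For small jobs we prove a *hub lemma*, which replaces the whole network by a few disjoint linear equations at a small additive cost. It plays the role that clustering terminals along a spanning tree plays in undirected routing, for example in [3]. We then alternate between grouping and taking extreme points, as Karmarkar and Karp [8] do for bin packing.

The lower bound nests a knapsack-cover type gap (cf. [2]) inside itself, in the spirit of the recursive interval constructions of Chuzhoy and Naor [4]. The result with slack on the links combines the hub lemma with the Beck–Fiala theorem [1] and bit-by-bit rounding [12].

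## 2 Single-Source CoMP with Arbitrary Sizes

We are given a directed graph $G=(V,A)$, a set of servers $\mathcal K\subseteq V$, and a hot server $h\in\mathcal K$ hosting a set $J$ of jobs. The other servers are cold. Let $n=|J|+|\mathcal K|$. Job $j$ has size $s_j>0$ and places load $\ell_{jk}\ge0$ on server $k$ if it is assigned there.

A tree is oriented away from $h$. In other undirected networks, an edge $uv$ is modeled by a new arc $u'v'$, with uncapacitated arcs from $u,v$ to $u'$ and from $v'$ to $u,v$.

**Fractional Migrations.** A *fractional migration* gives each job a probability distribution over paths from $h$ to servers, represented as a unit flow. The trivial path means that the job stays at $h$. Let $x_{jk}$ be the probability that $j$ ends at $k$. The traffic on arc $e$ and the load on server $k$ are
$$f_e=\sum_j s_j\Pr[j\text{ uses }e],\qquad \Lambda_k=\sum_j\ell_{jk}x_{jk}.$$
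Let $\ell_k^*$ be the largest $\ell_{jk}$ with $x_{jk}>0$. Let $s_e^*$ be the largest size of a job that uses $e$ with positive probability. Empty maxima are zero.

**Roundings.** A *rounding* chooses for each job $j$ one path from $h$ to a server $k$ with $x_{jk}>0$, using only arcs with $f_e>0$. We write $\hat f$ and $\hat\Lambda$ for its traffic and loads. It is a *$(\beta,\lambda)$-rounding* if
$$\hat f_e\le f_e+\beta s_{\max}\ \text{ for all }e,\qquad \hat\Lambda_k\le\Lambda_k+\lambda\ell_k^*\ \text{ for all }k.$$

**The LP Relaxation.** An instance of CoMP also specifies arc capacities $c_e$, cold server capacities $L_k$, the permitted destinations of each job, and a load $L_h$ that must leave $h$. Its LP relaxation asks for a fractional migration such that:

- each job $j$ stays at $h$ or goes to permitted destinations, avoiding arcs with $c_e<s_j$;
- $f_e\le c_e$ for every arc, and $\Lambda_k\le L_k$ for every cold server;
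- $\sum_j\ell_{jh}(1-x_{jh})\ge L_h$.

**Notation and Tools.** All flows are nonnegative and originate at $h$. A *terminal* $a$ is a demand $d_a$ located at a node, and several terminals may share a node. A flow *delivers* these demands if its net inflow at each node other than $h$ is the total demand there. It *carries* an assignment $x$ if it delivers $\sum_j s_jx_{jk}$ to each server $k$.

By path decomposition, a flow delivering $d+d'$ splits into flows delivering $d$ and $d'$. We discard flow cycles, so each individual flow may be assumed to have acyclic support.

We use two known results.

**Fact 1 (DGG [6]).** *Given a flow $g$ delivering positive demands $d_a$, one can find in polynomial time a path from $h$ to each terminal, within the support of $g$, with the following property. On every arc $e$, the demands routed through $e$, with one largest demand omitted, sum to at most $g_e$.*

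This is the "all but one" form of the theorem; see also the account in [5, Section 2.2]. It bounds the error on an arc by the largest demand routed through that particular arc.

**Fact 2 (Beck–Fiala [1], vector form).** *Given real vectors $v_i$ with $\|v_i\|_1\le C$, one can find in polynomial time signs $\tau_i\in\{-1,1\}$ with $\|\sum_i\tau_iv_i\|_\infty\le2C$.*

## 3 Rounding Bandwidth and Load Together

Fix a threshold $0<\sigma\le s_{\max}$. A job is *small* if $s_j\le\sigma$ and *large* otherwise. Small jobs will cost $O(\sigma\log n)$ on the links and $2\ell_k^*$ on the servers. Large jobs will cost $s_{\max}$ on the links and $(1+\ln(s_{\max}/\sigma))\ell_k^*$ on the servers.

### 3.1 Replacing the Network by Hubs

We group terminals so that demand can be shifted freely within each group. For a set $W$ of terminals, write $d(W)=\sum_{a\in W}d_a$.

**Lemma 1 (Hub lemma).** *Let $g$ deliver demands $0<d_a\le D$ to a set $U$ of terminals, and let $B\ge2$ be an integer. One can find in polynomial time disjoint groups $U_1,\dots,U_r\subseteq U$, each of exactly $B$ terminals, with the following property. Suppose that $\alpha\ge1$ and that new demands $d'$ satisfy*
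$$0\le d'_a\le d_a+D\ \text{ for all }a,\qquad d'(U_i)\le\alpha\, d(U_i)\ \text{ for all }i.$$
*Then one can find in polynomial time a flow $g'$ that delivers $d'$, lies within the support of $g$, and satisfies $g'_e\le\alpha(g_e+BD)$ for all $e$.*

*Proof.* By Fact 1, each terminal $a$ has a path $P_a$ such that the demands routed through any arc $e$ sum to at most $g_e+D$.

Place a token for $a$ at the end of $P_a$. Process the nodes in reverse topological order of the support of $g$, ending with $h$. At a node $v$, remove $B$ tokens at a time for as long as possible. Each removed set is a group, and $v$ is its *hub*. If $v\ne h$, move each remaining token one arc backwards along its own path. Tokens remaining at $h$ belong to no group, and their hub is $h$.

Tokens cross an arc only when its head is processed. Hence at most $B-1$ tokens cross each arc.

Cut $P_a$ at the hub of $a$ into a prefix $Q_a$ and a suffix $R_a$. The suffix is the part traveled by the token, so every arc lies in at most $B-1$ suffixes. Send $d'_a$ along $R_a$ for every terminal $a$. For $a\in U_i$, also send $d_a\cdot d'(U_i)/d(U_i)$ along $Q_a$.

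The prefixes of $U_i$ bring exactly $d'(U_i)$ to its hub, and the suffixes distribute this amount to the members. Ungrouped terminals have trivial prefixes. So the resulting flow $g'$ delivers $d'$, and
$$g'_e\le\alpha\sum_{a:\,e\in Q_a}d_a+\sum_{a:\,e\in R_a}(d_a+D)\le\alpha(g_e+D)+(B-1)D\le\alpha(g_e+BD).\qquad\square$$

### 3.2 Assigning the Small Jobs

**Lemma 2.** *Let $x$ be the fractional assignment of the small jobs, and let $g$ carry $x$. One can find in polynomial time an integral assignment $x'$ within the support of $x$, and a flow $g'$ carrying $x'$ within the support of $g$, such that:*

*(i) $g'_e\le g_e+276\,\sigma\ln n$ for every arc $e$;*

*(ii) the load of each server $k$ grows by at most $2\ell_k^*$, and the load of $h$ does not grow.*

*Proof.* We update $x$ and $g$ in phases. Let $U$ be the set of pairs $a=(j,k)$ with $0<x_a<1$, and let $N=|U|$. We stop when $N=0$.

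Regard each $a=(j,k)\in U$ as a terminal at $k$ with demand $s_jx_a$. Apply Lemma 1, with $D=\sigma$ and $B=12$, to the part of $g$ that delivers these demands. Consider the vectors $y\in[0,1]^U$ that satisfy the following equations, in which all sums range over pairs in $U$.

- *Job constraints:* $\sum_k y_{jk}=1$ for each job occurring in $U$.
- *Hub constraints:* $\sum_{(j,k)\in U_i}s_j(y_{jk}-x_{jk})=0$ for each group $U_i$.
- *Load constraints:* $\sum_j\ell_{jk}(y_{jk}-x_{jk})=0$ for each server occurring in at least three pairs of $U$.

This polytope contains the restriction of $x$ to $U$. Let $y$ be a vertex that minimizes the load of $h$. A job occurring in $U$ occurs in at least two pairs, so the number of equations is at most
$$\frac N2+\frac N{12}+\frac N3=\frac{11}{12}N.$$
Thus $y$ has at most $11N/12$ fractional coordinates. Replace $x$ by $y$ on $U$. The new demands lie in $[0,\sigma]$ and preserve the group totals. Lemma 1 with $\alpha=1$ therefore gives a flow carrying the new assignment, with at most $12\sigma$ added to each arc.

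Initially $N\le|J||\mathcal K|\le n^2/4$. Since $\ln(12/11)>2/23$, there are at most $1+\frac{23}{2}\ln(n^2/4)\le23\ln n$ phases. This proves (i).

The load of a server stays fixed until at most two of its pairs remain in $U$. The set $U$ only shrinks, so only those pairs can change afterwards, and they add at most $2\ell_k^*$. By the choice of $y$, no phase increases the load of $h$. This proves (ii). $\square$

### 3.3 Density Paths for the Large Jobs

Apply Lemma 2, and make each small job $j$ a terminal of demand $s_j$ at its assigned server. For each large job $j$, add a new sink $v_j$ holding a terminal of demand $s_j$.

Fix a server $k$. List the large jobs with $x_{jk}>0$ as $j_1,\dots,j_p$, in nondecreasing order of their *densities* $\rho_i=\ell_{j_ik}/s_{j_i}$, and put $\rho_0=0$. Attach to $k$ a new directed path $k=u_0,u_1,\dots,u_p$, and add an arc from each $u_i$ with $i\ge1$ to $v_{j_i}$. That arc gets flow $s_{j_i}x_{j_ik}$, and the arc $u_{i-1}u_i$ gets flow
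$$F_i=\sum_{r\ge i}s_{j_r}x_{j_rk}.$$

Do this at every server. On the arcs of $G$, use the original flow of the large jobs plus the flow $g'$ from Lemma 2. The combined flow delivers all demands, so Fact 1 gives one path for each job. The path of a large job leaves $G$ at a unique server, and we assign the job there. The result is a rounding with
$$\hat f_e\le f_e+276\,\sigma\ln n+s_{\max}.\tag{1}$$

**Lemma 3.** *The load of large jobs on server $k$ grows by at most $(1+\ln(s_{\max}/\sigma))\,\ell_k^*$.*

*Proof.* We may assume $\ell_k^*>0$. Let $\hat F_i$ be the rounded flow on $u_{i-1}u_i$. Only the jobs $j_r$ with $r\ge i$ can use this arc. They have density at least $\rho_i$ and load at most $\ell_k^*$, so they have size at most $\ell_k^*/\rho_i$ (read as $\infty$ if $\rho_i=0$). By Fact 1,
$$\hat F_i\le F_i+\min\{s_{\max},\ \ell_k^*/\rho_i\}.\tag{2}$$

Summation by parts shows that the fractional and rounded loads of the large jobs on $k$ are, respectively,
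$$\sum_i(\rho_i-\rho_{i-1})F_i\qquad\text{and}\qquad\sum_i(\rho_i-\rho_{i-1})\hat F_i.\tag{3}$$
The function $\rho\mapsto\min\{s_{\max},\ell_k^*/\rho\}$ is nonincreasing, and $\rho_p\le\ell_k^*/\sigma$. So the second sum exceeds the first by at most
$$\int_0^{\ell_k^*/\sigma}\min\{s_{\max},\ \ell_k^*/\rho\}\,d\rho=\ell_k^*\Big(1+\ln\frac{s_{\max}}\sigma\Big).\qquad\square$$

Now take $\sigma=\exp(3-\lambda)\,s_{\max}$. Lemmas 2 and 3 bound the growth in load by $2\ell_k^*+(\lambda-2)\ell_k^*$. Together with (1), this proves the upper bound.

**Theorem 1.** *Let $\lambda\ge3$. For every fractional migration from a single hot server in a directed network, a $(\beta,\lambda)$-rounding with*
$$\beta=1+276\exp(3-\lambda)\ln n$$
*can be computed in polynomial time.*

### 3.4 Relieving the Hot Server Exactly

Theorem 1 permits an error at $h$, as at any other server. This error can be moved to the cold servers.

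**Corollary 1.** *Consider single-source CoMP in an arbitrary network, with arbitrary sizes and with loads $\ell_{jk}=\ell_j$. A polynomial-time algorithm either certifies that $h$ cannot be relieved within the capacities, or moves load at least $L_h$ off $h$. In the second case it exceeds link capacities by at most $4s_{\max}$ and cold server capacities by at most $(2\ln\ln n+O(1))\,\ell_{\max}$.*

*Proof.* If the LP relaxation is infeasible, so is the instance. Otherwise, set aside the jobs with $x_{jh}=1$. Round the others as above with $\lambda=3+\ln(276\ln n)$, which gives $\beta\le2$. By Lemma 2, the small jobs leave no more load on $h$ than they did fractionally.

Evict the large jobs assigned to $h$ one at a time, starting from the far end of its density path. Stop as soon as their remaining load is at most its fractional value. By Lemma 3, the load evicted before the last eviction is at most $(\lambda-2)\ell_{\max}$. So the total evicted load is at most $(\lambda-1)\ell_{\max}$.

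Suppose that the evicted size has reached $s_{\max}$, and fix an index $i$. Either all evicted jobs have index at least $i$, or no job of index at least $i$ remains at $h$. In the first case $\hat F_i$ has dropped by at least $s_{\max}$, and in the second it is zero. By (2), we now have $\hat F_i\le F_i$ for every $i$, and by (3) the process stops. Hence the total evicted size is less than $2s_{\max}$.

Each evicted job has $x_{jh}<1$, so its distribution contains a path to a cold server. Send it along that path. The errors are now at most $4s_{\max}$ on links and $(2\lambda-1)\ell_{\max}$ on cold servers, and $\hat\Lambda_h\le\Lambda_h$. $\square$

## 4 A Matching Lower Bound on Trees

The idea is to force a server to push at least one job farther from the source. Whichever job it pushes, some stretch of the network receives a little more traffic than in the fractional migration. Inside each such stretch we place another copy of the construction.

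### 4.1 A Recursive Line of Servers

A *gadget* is specified by sizes $s_1,\dots,s_r$ and probabilities $p_1,\dots,p_r\in(0,1)$ whose *gains*
$$\gamma_i=s_i-\sum_{u\le i}p_us_u$$
are positive integers. It has a *near* server $a$, *far* servers $b_1,\dots,b_r$, and $r$ jobs of load 1. Job $i$ has size $s_i$. It goes to $b_i$ with probability $p_i$, and to $a$ otherwise.

For each integer $E$ we define an ordered list of servers $I(E)$, together with its jobs. The list is empty if $E\le0$. Otherwise it consists of one gadget and $r$ fresh recursive copies, in the order
$$I(E)=a,\ I(E-\gamma_r),\ b_r,\ I(E-\gamma_{r-1}),\ b_{r-1},\ \dots,\ I(E-\gamma_1),\ b_1 .$$

A *gap* is a position between consecutive servers or at either end of the list. The empty list has one gap. Given an integral assignment, the *excess* at a gap is the total size assigned to servers on its right, minus the fractional value of that quantity.

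**Lemma 4.** *Assign each job of $I(E)$ to one of its two servers. If every gadget sends at least one job to a far server, then some gap has excess at least $E$.*

*Proof.* We use induction on $E$. For $E\le0$ the only gap has excess $0$. For $E\ge1$, suppose that the outermost gadget sends job $i$ to $b_i$. By induction, the copy of $I(E-\gamma_i)$ preceding $b_i$ has a gap at which its own jobs contribute at least $E-\gamma_i$.

Every other recursive copy lies wholly on one side of this gap, and so contributes zero. The servers of the outermost gadget to the right of the gap are exactly $b_i,\dots,b_1$. That gadget therefore contributes at least $s_i-\sum_{u\le i}p_us_u=\gamma_i$. $\square$

To realize the list in a network, append one more server $z$. Take a directed path with a start node followed by one node for each server, in order, and hang each server from its node as a leaf. We call this a *leg*, and the path its *spine*. The gaps of $I(E)$ correspond to the spine arcs. The excess at a gap is the contribution of the jobs of $I(E)$ to $\hat f_e-f_e$ on the corresponding arc.

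### 4.2 Choosing the Parameters

Let $0\le\lambda\le\frac12\ln n$ and $q=\lceil\exp((\lambda+3)/2)\rceil$. We use the gadget with $r=q-1$ and
$$s_i=(i+1)^2,\qquad p_i=\frac{2i}{(i+1)^2}.$$
Then $\sum_{u\le i}p_us_u=i(i+1)$, so $\gamma_i=i+1$. The largest size is $q^2$.

If a gadget keeps all its jobs at the near server, the load of that server grows by
$$\sum_ip_i=2\sum_{u=1}^q\Big(\frac1u-\frac1{u^2}\Big)>2\Big(\ln q+\frac12-2\Big)\ge\lambda .$$
So every $(\beta,\lambda)$-rounding satisfies the hypothesis of Lemma 4.

The growing gains keep the construction small. The number $M(E)$ of gadgets in $I(E)$ is zero for $E\le0$, and otherwise satisfies
$$M(E)=1+\sum_{i=1}^{q-1}M(E-i-1).$$
Induction gives $M(E)\le2^{E-1}$ for $E\ge1$. A gadget has $2q-1$ jobs and servers in total, so a leg has at most $q2^E$.

Take $q^2$ legs with a common start node, and attach $h$ to that node as a leaf. Add one job of size $q^2$ and load 1 that goes to the last server $z$ of a uniformly random leg. It contributes 1 to the fractional traffic on every spine arc. In a rounding, it contributes $q^2$ along the whole spine of one leg. Applying Lemma 4 to that leg gives an arc with
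$$\hat f_e-f_e\ge q^2-1+E .$$
Since $s_{\max}=q^2$, we obtain $\beta\ge1+(E-1)/q^2$.

The instance has at most $q^32^E+2\le2q^32^E$ jobs and servers. We take $E=\lfloor\log_2(n/(2q^3))\rfloor$. As $\lambda\le\frac12\ln n$, we have $q^3=O(n^{3/4})$, and so $E\ge\frac14\log_2n-O(1)$. Finally, $q^2\le4\exp(\lambda+3)$. This proves the lower bound.

**Theorem 2.** *There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0\le\lambda\le\frac12\ln n$. There is a single-source fractional migration on a tree, with at most $n$ jobs and servers, all servers at leaves and all loads equal to 1, for which every $(\beta,\lambda)$-rounding has*
$$\beta\ge1+c\exp(-\lambda)\ln n .$$

The example can be made to satisfy the no-bottleneck assumption. Add to each leg a job of size $q^2$ that must go to $z$. Give the spine arcs and near servers capacities equal to their fractional usage, and leave all other capacities unlimited. Then every arc has capacity at least $s_{\max}$, the LP of Section 2 is feasible, and the argument is unchanged.

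Theorem 2 also answers a question about unsplittable flow alone. Suppose that each terminal has a demand *vector*, and that routing a fraction of the terminal through an arc consumes that fraction of the vector.

**Corollary 2.** *There are acyclic single-source instances, with at most $n$ terminals and demands in $[0,1]^2$, that have a fractional routing with the following property. Every unsplittable routing exceeds it by at least $(1-o(1))\ln\ln n$ in some coordinate on some arc.*

*Proof.* Put $\lambda=\ln\ln n-2\ln\ln\ln n$ and take the instance of Theorem 2. Give each job $j$ a new sink, with arcs from its possible destinations, and the demand $(s_j/s_{\max},1)$. The second coordinate on the arc entering a server is that server's load. A routing with excess at most $\lambda$ everywhere would therefore be a $(\lambda,\lambda)$-rounding. This is impossible for large $n$, because $c\exp(-\lambda)\ln n=c(\ln\ln n)^2>\lambda$. $\square$

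## 5 Multiplicative Slack

### 5.1 Slack on the Servers

Fix a constant $\beta>1$ and let $n$ be large. We keep the requirement $\hat f_e\le f_e+\beta s_{\max}$, and ask by what factor the loads must grow.

For the upper bound, put $R=276\ln n/(\beta-1)$ and $\sigma=s_{\max}/R$. Handle the small jobs by Lemma 2. Let $b=\sqrt{\ln R}$ and $\mu=\lceil\log_bR\rceil$.

At each server $k$, replace the density path by buckets. For integers $0\le i<\mu$ and $u\ge0$, bucket $(i,u)$ consists of the large jobs with $x_{jk}>0$ and
$$s_j/s_{\max}\in(b^{-i-1},b^{-i}],\qquad 2^{-u-1}\ell_k^*<\ell_{jk}\le2^{-u}\ell_k^* .$$
Each nonempty bucket becomes a node, with one arc from $k$ and arcs to the sinks $v_j$ of its jobs. Large jobs with $x_{jk}>0$ and $\ell_{jk}=0$ get an arc directly from $k$. Extend the flow as in Section 3.3 and apply Fact 1. Inequality (1) still holds, so $\hat f_e\le f_e+\beta s_{\max}$.

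Consider the jobs routed through one bucket, omitting one of largest size. By Fact 1, their total size is at most the fractional flow into the bucket. Densities within a bucket differ by a factor of at most $2b$, so their load is at most $2b$ times the bucket's fractional load.

The omitted jobs at $k$ have total load at most $\mu\sum_{u\ge0}2^{-u}\ell_k^*=2\mu\ell_k^*$. Including the small jobs, we get
$$\hat\Lambda_k\le2b\,\Lambda_k+(2\mu+2)\,\ell_k^* .$$
Both $b$ and $\mu$ are $O(\log\log n/\log\log\log n)$.

For the lower bound, let $q\ge2$ be an integer. Use the gadget with $r=q$, $s_i=q^i$ and $p_i=1-1/q$. The sum $\sum_{u\le i}p_us_u$ telescopes to $q^i-1$, so every gain is 1. Every server has fractional load at most 1, and $s_{\max}=q^q$.

Take a single leg starting at $h$, with $E=\lfloor\beta q^q\rfloor+1$. By Lemma 4, a rounding with $\hat f_e\le f_e+\beta s_{\max}$ on all arcs must leave all $q$ jobs of some gadget at its near server.

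There are at most $q^E$ gadgets, and hence at most $(2q+1)q^E+2\le q^{E+3}$ jobs and servers. Choose the largest $q$ for which $q^{E+3}\le n$. Then $\ln\ln n=O(q\ln q)$, which gives the matching bound.

**Theorem 3.** *Fix $\beta>1$, let $n$ be sufficiently large, and put $\kappa=\ln\ln n/\ln\ln\ln n$.*

*(i) Every single-source fractional migration can be rounded in polynomial time so that $\hat f_e\le f_e+\beta s_{\max}$ for all $e$, and $\hat\Lambda_k\le O(\kappa)(\Lambda_k+\ell_k^*)$ for all $k$.*

*(ii) There is a tree instance with at most $n$ jobs and servers, unit loads and all $\Lambda_k\le1$, in which every rounding that meets this traffic bound places $\Omega(\kappa)$ jobs on some server.*

### 5.2 Slack on the Links

We now allow traffic to grow by a factor $1+\varepsilon$, where $0<\varepsilon\le1$. In this setting we can also handle assignment costs $w_{jk}$ and $m$ resources per server, such as CPU and memory. Each resource has its own values $\ell_{jk}$, $\Lambda_k$ and $\ell_k^*$.

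**Discretization.** Let $T=\lceil\log_2n\rceil$. Extend the unit flow of each job $j$ to a sink $v_j$, using arcs $kv_j$ with flow $x_{jk}$ and cost $w_{jk}$. Round every flow value up to a multiple of $2^{-T}$, and treat the results as capacities. By integrality of minimum-cost flows, there is a unit flow within these capacities, of no greater cost, whose values are multiples of $2^{-T}$.

Doing this for all jobs adds at most $s_e^*$ to the traffic on $e$, and at most $\ell_k^*$ to each load on $k$. No support grows.

Let *class $i$* consist of the jobs with sizes in $(2^{i-1},2^i]$, and let $g^i$ be their total flow. If $g^i_e>0$, then $2^i<2s_e^*$. Therefore
$$\sum_ig^i_e\le f_e+s_e^*,\qquad\sum_{i:\,g^i_e>0}2^i\le4s_e^*.\tag{4}$$

**Removing one bit.** We perform stages $t=T,T-1,\dots,1$. At the start of stage $t$, every $x_{jk}$ is a multiple of $\delta=2^{-t}$, and $g^i$ carries the assignment of class $i$. Call a pair $a=(j,k)$ *odd* if $x_a/\delta$ is odd. Each job has an even number of odd pairs, since $\sum_kx_{jk}/\delta=2^t$. Match the odd pairs of each job arbitrarily.

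For each class $i$, regard its odd pairs $(j,k)$ as terminals at $k$ with demands $d_a=\delta s_j$. Since $x_a\ge\delta$, part of $g^i$ delivers these demands. Apply Lemma 1 to that part, with
$$D=\delta2^i,\qquad B=B_t=\lceil64t^2/\varepsilon\rceil .$$

Associate a vector with each odd pair $a=(j,k)$ of class $i$. It has entry $s_j/2^i$ in a coordinate for the group containing $a$, if there is one. For each resource with $\ell_k^*>0$, it has entry $\ell_{jk}/(m\ell_k^*)$ in a coordinate for that resource at $k$. All other entries are zero, so its $\ell_1$-norm is at most 2.

Apply Fact 2 to the differences of matched vectors, over all classes together. This gives signs $\tau_a$, opposite on matched pairs, for which the signed sum of the vectors is at most 8 in absolute value in every coordinate. Reverse all signs if necessary, so that $\sum_a\tau_aw_a\le0$. Replace $x_a$ by $x_a+\delta\tau_a$ for every odd pair.

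The result is a fractional assignment whose values are multiples of $2\delta$. Its cost and support have not grown, and each load on $k$ has grown by at most $8m\delta\ell_k^*$.

It remains to update the flows. The new demands are $d'_a=(1+\tau_a)d_a$, which lie in $[0,d_a+D]$. The total demand of a group was at least $B_tD/2$, and it grows by at most $8D$. So Lemma 1 applies with $\alpha_t=1+16/B_t$. It gives a flow carrying the new assignment of class $i$, within the old support, whose value on $e$ is at most
$$\alpha_t\big(g^i_e+B_t2^{i-t}\big).$$

**Total error.** After the last stage the assignment is integral, and each load on $k$ has grown by at most $(8m+1)\ell_k^*$ in all. Moreover,
$$\prod_t\alpha_t\le\exp\Big(\frac\varepsilon4\sum_tt^{-2}\Big)\le\exp(\varepsilon/2)\le1+\varepsilon,\qquad\sum_tB_t2^{-t}\le\frac{385}{\varepsilon}.$$
Finally, route each class $i$ unsplittably by Fact 1. This adds at most $2^i$ to each arc in its support. Summing over the classes and using (4) gives
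$$\hat f_e\le(1+\varepsilon)\Big(f_e+s_e^*+\frac{1540}{\varepsilon}s_e^*\Big)+4s_e^* .$$
We have proved the following.

**Theorem 4.** *Let $0<\varepsilon\le1$. Every single-source fractional migration, with assignment costs and $m$ resources per server, can be rounded in polynomial time at no greater cost so that*
$$\hat f_e\le(1+\varepsilon)f_e+O(1/\varepsilon)\,s_e^*\qquad\text{and}\qquad\hat\Lambda_k\le\Lambda_k+(8m+1)\,\ell_k^*$$
*for every arc $e$, every server $k$ and every resource.*

For a solution of the LP in Section 2 we have $s_e^*\le c_e$, and we may take the cost to be the load left on $h$. Theorem 4 then relieves the hot server fully, with constant link congestion and an overload of at most $9\ell_{\max}$ on each cold server. This holds in every network, without the no-bottleneck assumption.
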